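# THE COMMUNICATION COST OF DIFFERENTIALLY PRIVATE CONVEX OPTIMIZATION ON DIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that train a common model must protect their records while exchanging messages much shorter than the model. We determine, in high dimension and up to a logarithmic factor, the accuracy attainable under both constraints. Suppose that $n$ nodes hold $r$ records each and communicate for $T$ steps over a known $\mathcal B$-jointly connected sequence of directed graphs, sending $k$ words per link and step. For Lipschitz convex losses in dimension $d$, the worst-case excess risk under $(\epsilon,\delta)$ record-level local differential privacy has order
$$\frac{\mathcal B}{T}\Big(n+\frac dk\Big)+\frac{\sqrt{d\ln(1/\delta)}}{\epsilon r\sqrt n}.$$
For strongly convex objectives it has the order of the square of this expression. The main new ingredient is a communication lower bound that allows arbitrary encodings and unlimited local computation. For $d$ at least polynomial in $1/\alpha$, two nodes must exchange $\Omega(d/\alpha)$ bits to reach accuracy $\alpha$, whereas the classical bound is $\Omega(d\log(1/\alpha))$. The same method gives $\Omega(d\sqrt\kappa)$ bits for quadratics with condition number $\kappa$.

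**Key words.** Distributed optimization, Directed graphs, Communication complexity, Sparsification, Differential privacy

**AMS subject classifications.** 68Q11, 68P27, 68W15, 90C25

## 1. Introduction.

In decentralized optimization, $n$ nodes cooperate to solve
$$\min_{x\in\mathcal X}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x)=\frac1r\sum_{l=1}^r\ell(x;z_{il}),\tag{1.1}$$
where $\mathcal X\subset\mathbb R^d$ is convex and compact and the records $z_{il}$ belong to node $i$. The links may be one-directional and intermittent, and a link may carry only a small part of a model at a time. The messages must also conceal individual records.

Ribero, Chen and Vikalo [20] treat these constraints together, using sparsified messages and noisy gradients. At a fixed noise level they prove the rates $O(\ln T/\sqrt T)$ for convex objectives and $O(\ln T/T)$ for strongly convex ones. With the noise calibrated for privacy, their utility bounds are
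$$O\Big(\frac{dn+\sqrt{nd^3}}{\epsilon r}\Big)\qquad\text{and}\qquad O\Big(\frac{nd^2}{\epsilon^2r^2}\Big),\tag{1.2}$$
where the bound on the gradient coordinates, the strong convexity parameter and the network constants are suppressed.

Faster methods and smaller privacy errors are known in neighboring settings, but they leave the cost of short messages undetermined. Existing proofs that a method is optimal restrict the nodes to a prescribed form of update or compression. A node that knows its own objective could send any description of it. To our knowledge, it had not been excluded that $d\,\mathrm{polylog}(d/\alpha)$ well-chosen bits per link achieve accuracy $\alpha$. We exclude this and obtain the joint dependence on time, bandwidth and privacy.

Our contributions are as follows.

- We prove that, in high dimension, no algorithm with $b$-bit messages improves on the rate $\mathcal B(n+d/b)/T$ for convex objectives, or on its square for strongly convex objectives (Theorem 3.1). The bound holds even without privacy.
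- We show that two parties need $\Omega(d\sqrt\kappa)$ bits to reduce the optimality gap of a $\kappa$-conditioned quadratic by a constant factor (Corollary 3.3).
- We give a private algorithm with rates $1/T$ and $1/T^2$ (Theorem 2.5). It replaces (1.2) by $d/(\epsilon r\sqrt n)$ and $d^2/(\epsilon^2r^2n)$, omitting $\ln(1/\delta)$. For a known graph sequence it matches the lower bounds up to the logarithmic word length (Corollary 3.5).

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A contraction is a matrix with $\|A\|\le1$. Complex matrices carry the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. We write $L=\ln(1/\delta)$. The letters $c,C$ denote positive absolute constants that may differ between statements.

### 1.1. Related work and significance.

Optimization over time-varying directed graphs is studied in [18], with sparsification in [4], and with sparsification and privacy in [20]. DP-CSGP [26] combines compression and privacy on directed graphs for smooth nonconvex objectives. With an untrusted server, the optimal convex privacy error was identified by Lowy and Razaviyayn [16]. Gao et al. [7] attain optimal error in fewer rounds through smoothing and acceleration. Salgia et al. [21] study accuracy, privacy and communication for server-based optimization with a noisy gradient oracle.

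Round lower bounds were proved by Arjevani and Shamir [1], Scaman et al. [22] and Kovalev et al. [14]. Their multi-round bounds assume that iterates lie in spans generated by prescribed local operations. The bounds for compressed communication in [10] also use a span assumption, and choose the compressor adversarially. Query lower bounds such as [2] restrict access to the data instead.

For unrestricted protocols, the closest work is that of Tsitsiklis and Luo [24], who prove a lower bound of order $d\log(1/\alpha)$ bits for two parties. Korhonen and Alistarh [13] give bounds of this type for many parties. Bounds quadratic in $d$ are known for solving linear systems exactly [25] and for one-pass streaming [5]. These do not apply to interactive protocols at moderate accuracy. To our knowledge, Theorem 3.1 is the first bound for two unrestricted, interacting parties in which $d$ is multiplied by a power of $1/\alpha$.

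Our proof keeps conditional covariances small by revealing additional linear measurements. This device adapts the clean-up procedure of Girish, Sinha, Tal and Wu [8]. Our matrix inequality is related to the bound of Haagerup and de la Harpe [9] on the numerical radius of a nilpotent contraction. The new step is to show that a resolvent trace of the two conditional means is almost a martingale.

The algorithm combines known tools: smoothing for private optimization [7], accelerated stochastic approximation [15] and linear network coding [11, 19]. The privacy lower bound uses fingerprinting [3, 23]. We include both to make the comparison complete.

**Organization.** Section 2 gives the model and the algorithm. Section 3 states the lower bounds and the resulting trade-off. Section 4 contains the deferred proofs, and Section 5 concludes.

## 2. Private Decentralized Algorithms with Short Messages.

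### 2.1. Preliminaries.

**Communication-constrained networks.** There are $n\ge2$ nodes. At each step a set of directed links is active, independently of the data and of the algorithm's randomness. Each active link carries $k$ words of $w$ bits, so $b=kw$ bits in total. The sparsification level of [20] corresponds to $q=1-k/d$.

*Assumption 2.1.* Time is divided into consecutive windows of $\mathcal B$ steps, and the links active during each window form a strongly connected graph.

A message may be any function of its sender's data, randomness and previously received messages. Local computation is unrestricted. In the lower bounds, the nodes may know the graph sequence and share public randomness, and only node 1 must produce an output $\hat x\in\mathcal X$.

**Objectives.** Every loss $\ell(\cdot;z)$ is convex and $G$-Lipschitz on $\mathcal X$. In the *convex case*, $\mathcal X$ has diameter at most $R$. In the *strongly convex case*, $f$ is $\mu$-strongly convex on $\mathcal X$. The excess risk is $\mathbb E f(\hat x)-f^*$, where $f^*=f(x^*)$ is the minimum. The coordinatewise gradient bound $D$ of [20] gives $G=\sqrt d\,D$.

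**Differential privacy.** We assume $0<\epsilon\le1$ and $0<\delta\le1/10$, and put
$$\psi=\frac{\sqrt{dL}}{\epsilon r\sqrt n}.$$

**DEFINITION 2.2.** *Let $\Pi$ consist of all messages, outputs and public randomness. An algorithm is $(\epsilon,\delta)$-differentially private if*
$$\Pr_{\mathcal D}(\Pi\in E)\le e^\epsilon\Pr_{\mathcal D'}(\Pi\in E)+\delta$$
*for every event $E$ and all datasets $\mathcal D,\mathcal D'$ differing in one record of one node.*

### 2.2. Communication-Efficient Consensus.

The optimization algorithm uses exact addition of quantized vectors.

**LEMMA 2.3.** *Suppose Assumption 2.1 holds, $p$ is a prime with $n<p\le2^w$, and each node holds a vector in $\mathbb F_p^d$. All nodes can learn the sum in $\tau$ steps, where*

(a) *$\tau=2\mathcal B(n+\lceil d/k\rceil)$ if the graph sequence is known in advance;*

(b) *$\tau=\mathcal Bn^2\lceil d/k\rceil$ otherwise.*

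### 2.3. Differentially-Private Optimization.

For $\lambda>0$, node $i$ uses the Moreau envelope
$$f_i^\lambda(x)=\min_{u\in\mathcal X}\Big\{f_i(u)+\frac{\|x-u\|^2}{2\lambda}\Big\}.$$
This function is convex and $1/\lambda$-smooth. Its gradient is $(x-u)/\lambda$, where $u$ is the minimizer. On $\mathcal X$, the Lipschitz assumption gives
$$\|\nabla f_i^\lambda\|\le G,\qquad f_i-\lambda G^2/2\le f_i^\lambda\le f_i.\tag{2.1}$$

There is time for $K=\lfloor T/\tau\rfloor$ additions. Assume $K\ge1$ and $w\ge\log_2(16ndT^3)$. Choose a prime $p\in[8ndK^3,16ndK^3]$, and set
$$\sigma^2=\frac{12KG^2L}{\epsilon^2r^2},\qquad h=\frac{G}{\sqrt{dK}}.$$

---

**Algorithm 2.1** Private accelerated optimization

**Input:** common point $x_0\in\mathcal X$, number of iterations $H$, smoothing parameter $\lambda$.

Set $v_0=x_0$. For $t=1,\dots,H$, with $\theta_t=2/(t+1)$ and $a_t=\lambda t/4$:

1. Set $y_t=(1-\theta_t)x_{t-1}+\theta_tv_{t-1}$.
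2. Node $i$ computes $\nabla f_i^\lambda(y_t)+N(0,\sigma^2I)$, divides it by $h$, and rounds each coordinate randomly and without bias to a neighboring integer.
3. Add these vectors modulo $p$ by Lemma 2.3. Let $g_t$ be $h/n$ times the representative of the sum in $(-p/2,p/2)^d$.
4. Set $v_t=\operatorname{Proj}_{\mathcal X}(v_{t-1}-a_tg_t)$ and $x_t=(1-\theta_t)x_{t-1}+\theta_tv_t$.

**Result:** $x_H$ at every node.

---

In the convex case, run the algorithm once with $H=K$ and $\lambda=2R/(GK\sqrt{1+3K^2\psi^2})$. In the strongly convex case, run it successively with $H=2^j$ and $\lambda=64/(\mu4^j)$ for $j=0,1,\dots,j_*$. Each run starts from the preceding output, and $j_*$ is the largest integer with $2^{j_*+1}-1\le K$.

#### 2.3.1. Privacy guarantees.

**THEOREM 2.4.** *Both procedures are $(\epsilon,\delta)$-differentially private.*

*Proof.* Replacing one record changes $f_i$ by a $2G/r$-Lipschitz function. The minimization defining $f_i^\lambda(y)$ is $1/\lambda$-strongly convex, so its minimizer moves by at most $2G\lambda/r$. Hence $\nabla f_i^\lambda(y)$ has sensitivity $2G/r$.

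We use three facts from [17]. The Gaussian mechanism with sensitivity $\Delta$ has Rényi divergence of order $a$ at most $a\Delta^2/(2\sigma^2)$. These bounds add under adaptive composition. A total of $\varrho$ implies $(\varrho+L/(a-1),\delta)$-privacy.

With $a=1+2L/\epsilon\le3L/\epsilon$, the total over at most $K$ iterations is at most $\epsilon/2$. All messages and outputs are obtained by post-processing the noisy gradients. ∎

#### 2.3.2. Convergence guarantees.

**THEOREM 2.5.** *Suppose Assumption 2.1 holds and $\psi\le1$. After at most $T$ steps, the excess risk is at most*
$$GR\Big(\frac5K+7\psi\Big)\quad\text{in the convex case},\qquad \frac{CG^2}{\mu}\Big(\frac1{K^2}+\psi^2\Big)\quad\text{in the strongly convex case}.$$

## 3. Lower Bounds.

### 3.1. Communication.

The following is our main result.

**THEOREM 3.1.** *Let $n\ge2$ and $\mathcal B,b,T\ge1$, and suppose that*
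$$d\ge C\Big(1+\frac{bT}{\mathcal Bd}\Big)^{14}.\tag{3.1}$$
*Put $K_*=1+T/(\mathcal B(n+d/b))$. There is a graph sequence satisfying Assumption 2.1 on which every randomized $T$-step algorithm, private or not, has worst-case excess risk at least*
$$\frac{cGR}{K_*}\quad\text{in the convex case},\qquad \frac{cG^2}{\mu K_*^2}\quad\text{in the strongly convex case}.$$

The proof reduces to a two-party problem. Alice holds $U$ and Bob holds $V$, two independent Haar unitary $m\times m$ matrices. A protocol is a finite sequence of messages with predetermined senders and lengths. It *certifies a $\gamma$-fixed point* if, with probability at least $1/2$, its transcript names $x,y\in\mathbb C^m$ with $\|x\|=1$ and contains truthful confirmations by Alice and Bob that
$$\|Uy-x\|\le\gamma,\qquad\|Vx-y\|\le\gamma.\tag{3.2}$$

**THEOREM 3.2.** *Let $0<\gamma\le c$, $S\ge1$ and $m\ge CS^6\gamma^{-8}$. If a protocol with at most $Sm$ bits certifies a $\gamma$-fixed point, then each party sends at least $cm/\gamma$ bits, and there are at least $c/\gamma$ messages.*

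A pair satisfying (3.2) can be described with $O(m\log(1/\gamma))$ bits. Finding one therefore takes far more communication than stating it. Theorem 3.2 also has a consequence for smooth problems.

**COROLLARY 3.3.** *Let $\kappa\ge C$ and $d\ge C\kappa^7$. Two parties hold quadratics on $\mathbb R^d$ whose Hessians lie between $I$ and $\kappa I$, and $Q$ is their sum. Any protocol guaranteeing $\mathbb EQ(\hat z)-Q^*\le(Q(0)-Q^*)/8$ exchanges at least $cd\sqrt\kappa$ bits in the worst case.*

### 3.2. Privacy.

The next rate is that of [16]. We prove it for arbitrary interaction.

**PROPOSITION 3.4.** *Suppose $\delta\le(\epsilon/d)^2$, $d\ge48L$ and $\epsilon r\ge\sqrt{dL}$. On any network, every $(\epsilon,\delta)$-differentially private algorithm has worst-case excess risk at least $cGR\psi$ in the convex case and $cG^2\psi^2/\mu$ in the strongly convex case.*

### 3.3. Utility-privacy-communication trade-off.

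Let $\mathcal E_{\rm cvx}$ and $\mathcal E_{\rm sc}$ be the minimax private excess risks on the worst graph sequence satisfying Assumption 2.1, when the sequence is known to the nodes. Theorems 2.4, 2.5 and 3.1 and Proposition 3.4 give the following.

**COROLLARY 3.5.** *Let $w=\lceil\log_2(16ndT^3)\rceil$ and $\chi=\mathcal B(n+d/k)/T\le1/3$. Under (3.1) and the hypotheses of Proposition 3.4,*
$$c\Big(\frac\chi w+\psi\Big)\le\frac{\mathcal E_{\rm cvx}}{GR}\le C(\chi+\psi),\qquad c\Big(\frac\chi w+\psi\Big)^2\le\frac{\mu\,\mathcal E_{\rm sc}}{G^2}\le C(\chi+\psi)^2.$$

In this regime the message length has no effect on the optimal privacy error. It governs the time needed to reach that error, which is $\mathcal B(n+d/k)/\psi$ up to a factor $O(w)$.

*Remark 3.6.* The lower bounds also hold under the coordinatewise gradient bound $D=G/\sqrt d$ of [20]. The convex instance of Proposition 3.4 already satisfies it. For the others, use Kashin's theorem [12]: there is a subspace of dimension $\lfloor d/2\rfloor$ on which $\|x\|_1\ge c\sqrt d\|x\|$. Place an instance with Lipschitz constant $cG$ in this subspace. Its losses are $D$-Lipschitz in $\ell_1$ on $\mathcal X$, and $\inf_{u\in\mathcal X}\{\ell(u)+D\|x-u\|_1\}$ extends them with all subgradient coordinates bounded by $D$. Only absolute constants change.

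## 4. Formal proofs.

### 4.1. Proof of Theorem 3.2.

Fix the protocol's randomness so that its success probability over $(U,V)$ remains at least $1/2$. Let it have $N$ messages, with $c_A$ bits sent by Alice and $c_B$ bits sent by Bob. We first add public announcements, for the analysis only.

**LEMMA 4.1.** *One can add announcements after each message so that the following holds. Let $\mathcal F_t$ be the public information after message $t$ and its announcements, and put $U_t=\mathbb E[U\mid\mathcal F_t]$ and $V_t=\mathbb E[V\mid\mathcal F_t]$.*

(a) *$U_t$ and $V_t$ are martingales of contractions starting at zero. At each step only the sender's matrix changes.*

(b) *$\mathbb E\|U_N\|_F^2\le3c_A/m$ and $\mathbb E\|V_N\|_F^2\le3c_B/m$.*

(c) *For every $\mathcal F_t$-measurable matrix $X$,*
$$\mathbb E\Big[\sum_{t'>t}\|X(U_{t'}-U_{t'-1})X\|_F^2\,\Big|\,\mathcal F_t\Big]\le\frac8m\|X\|_F^4,$$
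*and the same holds for $V$.*

*Proof.* We begin with an information bound. Let $\Gamma$ be an $m\times m$ matrix with independent standard normal real and imaginary parts. In its polar decomposition $\Gamma=U|\Gamma|$, the factor $U$ is Haar and independent of $|\Gamma|$. By invariance, $\mathbb E|\Gamma|=aI$ for some $a$. Since $\mathbb E\operatorname{tr}|\Gamma|^2=2m^2$ and $\mathbb E\operatorname{tr}|\Gamma|^4=8m^3$, Hölder's inequality gives $a\ge\sqrt m$. Jensen's inequality then yields
$$\mathbb Ee^{\langle A,U\rangle}\le\mathbb Ee^{\langle A,\Gamma\rangle/a}\le e^{\|A\|_F^2/(2m)}.$$
Apply the variational formula for relative entropy to the law of $U$ given a $\sigma$-field $\mathcal F$, with $A=m\mathbb E[U\mid\mathcal F]$. With mutual information measured in nats, this gives
$$\mathbb E\big\|\mathbb E[U\mid\mathcal F]\big\|_F^2\le\frac2m I(U;\mathcal F).\tag{4.1}$$

After each of her messages, Alice checks whether some $A$ with $\|A\|_F=1$ makes the variance $v$ of $\langle A,U\rangle$, given the public information, exceed $4/m$. If so, she takes the first such $A$ in a fixed countable dense set and announces $\langle A,U\rangle+N(0,v)$, with fresh noise. She repeats this until no such direction remains. Bob does the same after his messages. Initially all these variances equal $1/(2m)$.

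Every public item is generated from the past, one party's matrix and possibly fresh noise. By induction, $U$ and $V$ remain conditionally independent, and one party's items do not change the conditional law of the other's matrix. Averages of unitaries are contractions, so (a) follows.

Let $Z$ be the number of Alice's announcements. The best linear estimate of $\langle A,U\rangle$ from an announcement has mean squared error $v/2$. Each announcement therefore increases the squared Frobenius norm of the conditional mean by at least $v/2>2/m$ in conditional expectation. Hence
$$\mathbb EZ\le\frac m2\,\mathbb E\|U_N\|_F^2.$$
Applied to a truncated process, the same estimate gives $\mathbb EZ\le m^2/2$, so the announcements terminate almost surely.

By the Gaussian maximum entropy bound, each announcement carries at most $\frac12\ln2$ nats about $U$ given the past. Bob's items carry none. The chain rule and (4.1) give
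$$\mathbb E\|U_N\|_F^2\le\frac{2\ln2}{m}\Big(c_A+\frac{\mathbb EZ}2\Big)\le\frac{2c_A\ln2}{m}+\frac{\ln2}{2}\,\mathbb E\|U_N\|_F^2.$$
This proves (b).

By orthogonality of martingale increments, the left side of (c) is at most $\mathbb E[\|X(U-U_t)X\|_F^2\mid\mathcal F_t]$. The conditional covariance of $U$ has operator norm at most $4/m$. The real-linear map $\Delta\mapsto X\Delta X$ has squared Hilbert–Schmidt norm $2\|X\|_F^4$. This proves (c). ∎

Put $\theta=1-\gamma$. For contractions $A,B$, define
$$\Phi(A,B)=\operatorname{Re}\operatorname{tr}\big[(I-\theta AB)^{-1}+(I+\theta AB)^{-1}-2I\big].$$
Since $AB$ and $BA$ have the same eigenvalues, $\Phi(A,B)=\Phi(B,A)$.

**LEMMA 4.2.** (a) *We have $\Phi(A,B)\ge-1-2\|AB\|_F^2$. If $\|ABx-x\|\le2\gamma$ for a unit vector $x$, then*
$$\Phi(A,B)\ge\frac1{36\gamma}-1-2\|AB\|_F^2.$$
(b) *If $A+\Delta$ is also a contraction, then*
$$\big|\Phi(A+\Delta,B)-\Phi(A,B)-D_A\Phi(A,B)[\Delta]\big|\le2\gamma^{-3}\|B\Delta B\|_F\|\Delta\|_F.$$

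*Proof.* (a) Let $Z=(\theta AB)^2$ and $P=(I-Z)^{-1}+(I-Z^*)^{-1}-I$. Then $\Phi=\operatorname{tr}(P-I)$. For $v=(I-Z)u$, direct multiplication gives
$$v^*Pv=\|u\|^2-\|Zu\|^2.\tag{4.2}$$
In particular, $P\succeq0$.

Let $p_1\le\dots\le p_m$ be the eigenvalues of $P$, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Z$. On a subspace of dimension $m-j+1$ we have $\|Zu\|\le\sigma_j\|u\|$. Apply the Courant–Fischer theorem to its image under $I-Z$. By (4.2),
$$p_j\ge\frac{1-\sigma_j^2}{(1+\sigma_j)^2}\ge1-2\sigma_j.$$
Since $\sum_j\sigma_j\le\|AB\|_F^2$, we obtain $\Phi\ge p_m-1-2\|AB\|_F^2$.

If $\|ABx-x\|\le2\gamma$, then $\|(I-Z)x\|\le(1-\theta^2)+4\gamma\le6\gamma$. Also $1-\|Zx\|^2\ge1-\theta^4\ge\gamma$. Taking $u=x$ in (4.2) gives $p_m\ge1/(36\gamma)$.

(b) Write a singular value decomposition $B=Q_1\Sigma Q_2^*$, and put
$$E(A)=\Sigma^{1/2}Q_2^*AQ_1\Sigma^{1/2}.$$
The matrix $E(A)$ is a contraction with the same eigenvalues as $AB$. For $z=\pm\theta$, let $H=(I-zE(A))^{-1}$ and $H'=(I-zE(A+\Delta))^{-1}$. Both have norm at most $1/\gamma$, and
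$$H'=H+zHE(\Delta)H+z^2HE(\Delta)HE(\Delta)H'.$$
The trace of the last term has modulus at most $\gamma^{-3}\|E(\Delta)\|_F^2$. With $Y=Q_2^*\Delta Q_1$, Cauchy–Schwarz gives
$$\|E(\Delta)\|_F^2=\sum_{i,j}\Sigma_{ii}\Sigma_{jj}|Y_{ij}|^2\le\|\Sigma Y\Sigma\|_F\|Y\|_F=\|B\Delta B\|_F\|\Delta\|_F.$$
Add the bounds for the two signs of $z$. ∎

Write $W_t=(U_t,V_t)$, so that $\mathbb E\|W_N\|_F^2\le3S$. At step $t$, let $\Delta_t$ be the increment of the sender's conditional mean, and let $X_t$ be the listener's conditional mean. The matrix $X_t$ is $\mathcal F_{t-1}$-measurable.

Let $t_*$ be the first time at which $\|W_t\|_F^2>12S$, or $N$ if there is none. Doob's inequality gives $\Pr(t_*<N)\le1/4$.

**LEMMA 4.3.** $\mathbb E\Phi(W_{t_*})\le100\,\gamma^{-3}S^{3/2}m^{-1/4}$.

*Proof.* We have $\Phi(W_0)=0$, and the linear terms in Lemma 4.2(b) have conditional mean zero. Thus
$$\mathbb E\Phi(W_{t_*})\le2\gamma^{-3}\,\mathbb E\sum_{t\le t_*}\|X_t\Delta_tX_t\|_F\|\Delta_t\|_F.\tag{4.3}$$

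We divide time into epochs during which the conditional means barely move. Fix $\eta>0$. Put $t_0=0$, and let $t_{j+1}$ be the first $t>t_j$ with $\|W_t-W_{t_j}\|_F>\eta$, or $\infty$ if there is none. By orthogonality of martingale increments, the expected number of indices $j\ge1$ with $t_j\le N$ is at most $3S/\eta^2$.

For $t_j<t\le t_{j+1}$, let $Y_t$ be the conditional mean at time $t_j$ of the party that listens at step $t$. Both $X_t$ and $Y_t$ are contractions and $\|X_t-Y_t\|\le\eta$, so
$$\|X_t\Delta_tX_t\|_F\le\|Y_t\Delta_tY_t\|_F+2\eta\|\Delta_t\|_F.$$

In the first epoch $Y_t=0$. For $j\ge1$ with $t_j<t_*$, apply Lemma 4.1(c) at time $t_j$ to both parties. The conditional expectation of $\sum\|Y_t\Delta_tY_t\|_F^2$ over this epoch is at most
$$\frac8m\big(\|U_{t_j}\|_F^4+\|V_{t_j}\|_F^4\big)\le\frac{1152S^2}{m}.$$
Summing over epochs gives
$$\mathbb E\sum_{t\le t_*}\|Y_t\Delta_tY_t\|_F^2\le\frac{3456S^3}{m\eta^2}.$$
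Also $\mathbb E\sum_t\|\Delta_t\|_F^2\le3S$. By Cauchy–Schwarz, the expectation on the right of (4.3) is at most
$$\frac{102S^2}{\eta\sqrt m}+6\eta S.$$
Choose $\eta=4S^{1/2}m^{-1/4}$. ∎

**Number of bits.** Success, and the vectors $x,y$, are determined by the transcript. On success, taking conditional expectations in (3.2) gives $\|U_Ny-x\|\le\gamma$ and $\|V_Nx-y\|\le\gamma$. Hence
$$\|U_NV_Nx-x\|\le2\gamma.\tag{4.4}$$
With probability at least $1/4$, the protocol succeeds and $t_*=N$. For contractions, $\|AB\|_F\le\min(\|A\|_F,\|B\|_F)$. Lemmas 4.1(b), 4.2(a) and 4.3 therefore give
$$\frac1{144\gamma}-1-\frac{6\min(c_A,c_B)}m\le100\,\gamma^{-3}S^{3/2}m^{-1/4}.$$
If $m\ge CS^6\gamma^{-8}$ with $C$ large, the right side is at most $1/(288\gamma)$. For small enough $\gamma$, this proves $\min(c_A,c_B)\ge cm/\gamma$.

**Number of messages.** Let $\omega_t$ be the largest operator norm of an alternating product of $U_t$ and $V_t$ with $2t+1$ factors. Longer alternating products also have norm at most $\omega_t$, and $\omega_0=0$.

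Consider such a product at time $t\ge1$. If its two end factors belong to the sender, remove them, which cannot decrease the norm. Every remaining factor of the sender lies between two copies of $X_t$. Replace these factors, one at a time, by their values at time $t-1$. There are at most $t$ replacements, and each changes the product by at most $\|X_t\Delta_tX_t\|_F$. Thus
$$\omega_t\le\omega_{t-1}+t\|X_t\Delta_tX_t\|_F.$$
Lemma 4.1(c) gives $\mathbb E\|X_t\Delta_tX_t\|_F\le\sqrt{8/m}\,\mathbb E\|X_t\|_F^2$. Consequently,
$$\mathbb E\omega_N\le3SN^2\sqrt{8/m}.$$

Suppose $N+1\le1/(8\gamma)$. On success, (4.4) implies $\|(U_NV_N)^{N+1}x\|\ge3/4$, so $\mathbb E\omega_N\ge3/8$. This contradicts the last display, since $m\ge S^2\gamma^{-4}$. ∎

### 4.2. Proofs of Theorem 3.1 and Corollary 3.3.

Put $m=\lfloor d/4\rfloor$ and identify $\mathbb R^{4m}$ with pairs $z=(x,y)\in\mathbb C^m\times\mathbb C^m$. Any remaining coordinates enter only through the regularizers below. Fix a unit vector $e\in\mathbb C^m$ and an integer $J>2^{16}$. Define
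$$\rho(z)=\|Uy-x\|+\|Vx-y\|,\qquad\phi(z)=\frac{16}{\sqrt J}\operatorname{Re}(e^*x),\qquad\xi=\frac{2^{16}}J.$$

**LEMMA 4.4.** *If $m\ge2048J^2$, then with probability at least $3/4$ both of the following hold.*

(a) *Some $z_1$ satisfies $\|z_1\|^2\le32$, $\rho(z_1)^2\le32/J^2$ and $\phi(z_1)\ge8/J$.*

(b) *Every $z=(x,y)$ with $\rho(z)<2\phi(z)$ satisfies $\rho(z)<\xi\|x\|$.*

*Proof.* The matrix $M=UV$ is Haar. Invariance under scalar phases gives $\mathbb EM^j=0$ for $j\ne0$. For
$$u=\sum_{|j|<J}(1-|j|/J)M^je,$$
it follows that $\mathbb E\|u\|^2\le J$ and $\mathbb E\|Mu-u\|^2=2/J$.

For $j\ne0$ we have $\mathbb E|\operatorname{tr}M^j|^2=\min(|j|,m)$ [6]. Conjugation invariance allows us to average over $e$ on the unit sphere, which gives
$$\mathbb E|e^*M^je|^2=\frac{\mathbb E|\operatorname{tr}M^j|^2+m}{m(m+1)}\le\frac2m.$$
Hence $\mathbb E|e^*u-1|\le J\sqrt{2/m}$. Finally, the vector $v=(I-(1-\xi)M^*)^{-1}e$ satisfies
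$$\mathbb E\|v\|^2=\sum_{j\ge0}(1-\xi)^{2j}\le1/\xi.$$

By Markov's inequality, each of the four bounds
$$\|u\|^2\le16J,\qquad\|Mu-u\|^2\le32/J,\qquad\operatorname{Re}(e^*u)\ge\tfrac12,\qquad\|v\|^2\le16/\xi$$
fails with probability at most $1/16$. When they hold, $z_1=(u,Vu)/\sqrt J$ proves (a).

For (b), note that $\|Mx-x\|\le\rho(z)$. Thus
$$|e^*x|=|v^*(I-(1-\xi)M)x|\le\frac4{\sqrt\xi}\big(\rho(z)+\xi\|x\|\big).$$
It follows that $2\phi(z)\le\frac12(\rho(z)+\xi\|x\|)$, which proves (b). ∎

**From a solution to a certificate.** Suppose Alice knows $z=(x,y)$ with $\rho(z)<\xi\|x\|$. She rescales it so that $\|x\|=1$, and then $\|y\|\le2$. She sends the nearest points in fixed $\xi$-nets of the unit sphere and of the ball of radius $2$. Each party then checks its inequality in (3.2), with $\gamma=3\xi$, and reports the result. Both checks succeed. If her point is unsuitable, she sends arbitrary net points instead. This step adds two messages and $O(m\log J)$ bits, of which Bob sends one.

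*Proof of Theorem 3.1.* Put
$$K_b=1+\frac{bT}{\mathcal Bd},\qquad K_n=1+\frac{T}{\mathcal Bn},\qquad J=\lceil C_1\min(K_b,K_n)\rceil,$$
where $C_1$ is a large absolute constant. Note that $\min(K_b,K_n)\le2K_*$.

*The network.* Activate the directed ring $1\to2\to\dots\to n\to1$ at the last step of every window, and no links at other steps. There are $T'=\lfloor T/\mathcal B\rfloor$ active steps.

*The objectives.* Let $n_0=\lfloor n/2\rfloor$. Every record at nodes $1,\dots,n_0$ has loss $\frac G4(\|Uy-x\|-\phi(z))$. Every record at nodes $n_0+1,\dots,2n_0$ has loss $\frac G4\|Vx-y\|$. A remaining node has zero loss. These losses are convex and $G/2$-Lipschitz, and
$$f=a(\rho-\phi),\qquad a=\frac{Gn_0}{4n}\in[G/12,G/8].$$
On the event of Lemma 4.4, the point $z_0=z_1/6$ has norm at most $1$ and satisfies $\rho(z_0)-\phi(z_0)\le-1/(3J)$.

In the convex case, let $\mathcal X$ be the ball of radius $R/2$. Homogeneity gives $f^*\le-\Delta$ with $\Delta=GR/(72J)$.

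In the strongly convex case, add $\frac\mu2\|z\|^2$ to every loss and let $\mathcal X$ be the ball of radius $G/(2\mu)$. The losses are then $G$-Lipschitz. Evaluating $f$ at $az_0/(3J\mu)$ gives $f^*\le-\Delta$ with $\Delta=G^2/(2592\mu J^2)$.

Suppose an algorithm has excess risk at most $\Delta/4$ on every instance. Given the event of Lemma 4.4, Markov's inequality shows that $f(\hat z)<0$ with probability at least $3/4$. In either case this implies $\rho(\hat z)<\phi(\hat z)$. By Lemma 4.4(b), node 1 therefore obtains a point with $\rho(z)<\xi\|x\|$ with probability at least $9/16$.

*The simulation.* Alice simulates nodes $1,\dots,n_0$, and Bob simulates the others. Each sends the $bT'$ bits that leave her or his arc. Information entering an arc needs at least $n_0$ active steps to affect a message leaving it. The outgoing messages in a block of $n_0$ active steps thus depend only on incoming messages from earlier blocks, and can be sent together.

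After the certification step, we have a protocol certifying a $3\xi$-fixed point with the following properties:

- Bob sends at most $9K_bm$ bits.
- There are at most $2\lceil T'/n_0\rceil+2\le6K_n$ messages.
- The total length is at most $Sm$, where $S=O(K_b+\log J)=O(K_b)$.

Since $1/\gamma=O(K_b)$, condition (3.1) implies the dimension hypotheses of Theorem 3.2 and Lemma 4.4, provided its constant is large in terms of $C_1$. Theorem 3.2 gives $\min(K_b,K_n)\ge c'J$, with $c'$ independent of $C_1$. For $C_1>1/c'$ this is a contradiction. The worst-case excess risk therefore exceeds $\Delta/4$. ∎

*Proof of Corollary 3.3.* Take $J=\lfloor\sqrt{\kappa/5}\rfloor$ and
$$Q(z)=\|Uy-x\|^2+\|Vx-y\|^2+\frac{\|z\|^2}{J^2}-\frac{\phi(z)}J.$$
Give each party its residual term and half of the last two terms. After multiplication by $J^2$, both Hessians lie between $I$ and $\kappa I$.

On the event of Lemma 4.4, $Q^*\le Q(z_1/16)\le-1/(4J^2)$. Since $Q(0)=0$, Markov's inequality gives $Q(\hat z)<-1/(8J^2)$ with conditional probability at least $3/4$. On the other hand,
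$$Q\ge\frac{\rho^2}2-\frac\phi J\ge\frac{\rho-2\phi}{2J}-\frac1{8J^2}.$$
Thus $\rho(\hat z)<2\phi(\hat z)$, and the party holding the output can start the certification step.

Any protocol can be made to alternate single bits, at a constant factor in length. A protocol with $cd\sqrt\kappa$ bits would therefore give a certificate with $O(cJ+\log J)\,m$ bits. For small $c$, large $\kappa$ and $d\ge C\kappa^7$, this contradicts Theorem 3.2. ∎

### 4.3. Proofs of the upper bounds.

*Proof of Lemma 2.3.* (a) Form the time-expanded graph of $n+\lceil d/k\rceil$ windows. Storage edges $(i,t)\to(i,t+1)$ have capacity $d$ field elements, and active links have capacity $k$.

Consider a cut separating the initial copy of one node from the final copy of another. If it cuts a storage edge, its capacity is at least $d$. Otherwise the sets of nodes on its source side are nonempty, proper and increasing in time. They change in at most $n$ windows. In every other window, Assumption 2.1 supplies a link crossing the cut. The capacity is again at least $d$.

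The linear multicast theorem [11] states that, in an acyclic network, a source can send $d$ field elements to all receivers by a linear code if every source–receiver cut has capacity at least $d$ and the field has more elements than there are receivers.

Apply it to the reversed graph, with the final copy of node 1 as the source. This gives a linear circuit computing $v\mapsto(v,\dots,v)$. Its transpose runs forward in time, with the same capacities, and computes $(v_1,\dots,v_n)\mapsto\sum_iv_i$ at node 1. This is the duality used for sum-networks [19]. A multicast over another $n+\lceil d/k\rceil$ windows distributes the sum.

(b) Flood the $n\lceil d/k\rceil$ packets in a fixed order. Every window informs a new node until all have the current packet, so $n$ windows per packet suffice. ∎

*Proof of Theorem 2.5.* First suppose that addition is over the integers. Put $F=\frac1n\sum_if_i^\lambda$. Then $g_t=\nabla F(y_t)+\zeta_t$, where $\zeta_t$ has conditional mean zero and conditional second moment at most
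$$\nu^2=12KG^2\psi^2+G^2/K.$$

We use the argument of [15]. Let $A_t=\lambda t(t+1)/8$, so that $A_t-A_{t-1}=a_t=\theta_tA_t$. Since $x_t-y_t=\theta_t(v_t-v_{t-1})$, smoothness and convexity give
$$A_tF(x_t)\le A_{t-1}F(x_{t-1})+a_tF(x^*)+a_t\langle\nabla F(y_t),v_t-x^*\rangle+\tfrac14\|v_t-v_{t-1}\|^2.$$
The projection step and Young's inequality give
$$a_t\langle g_t,v_t-x^*\rangle\le\tfrac12\big(\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2-\|v_t-v_{t-1}\|^2\big),$$
$$-a_t\langle\zeta_t,v_t-x^*\rangle\le-a_t\langle\zeta_t,v_{t-1}-x^*\rangle+a_t^2\|\zeta_t\|^2+\tfrac14\|v_t-v_{t-1}\|^2.$$
Summing and taking expectations yields
$$A_H\,\mathbb E[F(x_H)-F(x^*)]\le\tfrac12\|x_0-x^*\|^2+\nu^2\sum_{t\le H}a_t^2.$$
We have $\sum_{t\le H}a_t^2/A_H\le\lambda H/4$. With (2.1), it follows for $H\le K$ that
$$\mathbb Ef(x_H)-f^*\le\frac{4\|x_0-x^*\|^2}{\lambda H^2}+\lambda G^2(1+3HK\psi^2).\tag{4.5}$$

In the convex case, the chosen parameters make (4.5) at most $GR(4/K+7\psi)$.

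In the strongly convex case, let $e_j$ be the expected gap after run $j$. Every point of $\mathcal X$ has gap at most $2G^2/\mu$, and $\|x-x^*\|^2\le2(f(x)-f^*)/\mu$. Thus (4.5) gives
$$e_j\le\frac{e_{j-1}}8+\frac{64G^2}\mu\big(4^{-j}+3K\psi^22^{-j}\big).$$
Since $2^{j_*}\ge K/4$, summing the geometric series gives $e_{j_*}\le CG^2(K^{-2}+\psi^2)/\mu$.

It remains to account for reduction modulo $p$. Each integer sum has expected squared norm at most $n^2(G^2+\nu^2)/h^2\le14n^2dK^2$. The probability that any coordinate of any sum leaves $(-p/2,p/2)$ is therefore at most $56n^2dK^3/p^2\le K^{-2}$. Outside this event the two computations agree. All iterates remain in $\mathcal X$, so the additional risk is at most $GR/K^2$ in the convex case and $2G^2/(\mu K^2)$ in the strongly convex case. ∎

### 4.4. Proof of Proposition 3.4.

**LEMMA 4.5.** *Let $z\in\{\pm1\}^d$ have independent coordinates. Suppose the laws of $\Pi$ under any two values of $z$ satisfy the $(\epsilon',\delta')$ privacy inequality. Then $v=\mathbb E[z\mid\Pi]-\mathbb Ez$ satisfies $\mathbb E\|v\|^2\le2\epsilon'+6d\delta'$.*

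*Proof.* Let $P$ be the joint law of $(z,\Pi)$, and let $Q$ be the product of its marginals. Privacy implies that $P_1=\min(P,e^{\epsilon'}Q)$ has mass at least $1-\delta'$.

Put $Y=\langle z-\mathbb Ez,v\rangle-\|v\|^2/2$. Then $Y\le2d$ and $\mathbb E_PY=\mathbb E\|v\|^2/2$. Hoeffding's lemma gives $\mathbb E_Qe^Y\le1$. From $Y\le\epsilon'+e^{Y-\epsilon'}-1$ we obtain $\int Y\,dP_1\le\epsilon'+\delta'$. The remaining mass contributes at most $2d\delta'$. ∎

Put $g=\lfloor L/(2\epsilon)\rfloor$ and $s=\lfloor\sqrt{d/(48L)}\rfloor$. Both are positive, and $gs\le r$. Independently at each node, draw a mean uniformly from $[-1,1]^d$, and then draw $s$ independent sign vectors with independent coordinates and that mean. Repeat each vector $g$ times, and set the remaining records to zero. Let $\Sigma_i$ be the sum of the $s$ vectors at node $i$, and put $M_i=\mathbb E[\Sigma_i\mid\Pi]$.

Fix a node, with vectors $z_1,\dots,z_s$. Group privacy applies to each vector with $\epsilon'=g\epsilon$ and $\delta'=ge^{g\epsilon}\delta\le g\epsilon/d$. Apply Lemma 4.5 conditionally on the other vectors $z_{-l}$. It shows that
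$$v_l=\mathbb E[z_l\mid\Pi,z_{-l}]-\mathbb E[z_l\mid z_{-l}]$$
satisfies $\mathbb E\|v_l\|^2\le4L$.

For the uniform prior, $\mathbb E[z_l\mid z_{-l}]=(\Sigma_i-z_l)/(s+1)$. Hence $\sum_l(z_l-\mathbb E[z_l\mid z_{-l}])=2\Sigma_i/(s+1)$, and
$$\mathbb E\|M_i\|^2=\frac{s+1}2\sum_l\mathbb E\langle M_i,v_l\rangle\le s^2\sqrt{4L\,\mathbb E\|M_i\|^2}.$$
Each coordinate of $\Sigma_i$ is uniform on $\{-s,-s+2,\dots,s\}$, so $\mathbb E\|\Sigma_i\|^2\ge ds^2/3$. By the choice of $s$,
$$\mathbb E\|M_i\|^2\le4Ls^4\le\tfrac14\mathbb E\|\Sigma_i\|^2.$$

Every message or output is generated from one node's private variables and the past. The datasets therefore remain independent given $\Pi$, and $\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle\Sigma_i,\Sigma_j\rangle=0$ for $i\ne j$.

Use the loss $-G\langle z,x\rangle/(2\sqrt d)$. Then $f(x)=-\langle u,x\rangle$, where $u=Gg\sum_i\Sigma_i/(2\sqrt d\,nr)$. Writing $\beta^2=\mathbb E\|u\|^2$, we have shown that
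$$\beta\ge cG\psi,\qquad\mathbb E\big\|\mathbb E[u\mid\Pi]\big\|^2\le\beta^2/4.$$
The coordinates of $u$ have kurtosis at most $3$, so $\mathbb E\|u\|^4\le3\beta^4$. Hölder's inequality gives $\mathbb E\|u\|\ge\beta/\sqrt3$.

On the ball of radius $R/2$, the average excess risk is thus at least $\frac R2(1/\sqrt3-1/2)\beta$.

For the strongly convex case, add $\frac\mu2\|x\|^2$ to the loss and use the ball of radius $G/(2\mu)$. The minimizer is $u/\mu$. The average excess risk is $\mathbb E\|\mu\hat x-u\|^2/(2\mu)\ge3\beta^2/(8\mu)$. ∎

## 5. Conclusion.

In high dimension, private convex optimization on directed graphs has three separate costs: latency, bandwidth and privacy noise. In the worst case, no encoding of the local objectives reduces the bandwidth cost by more than a logarithmic factor below that of quantized accelerated descent.

Three gaps remain. The upper and lower bounds differ by the word length. Condition (3.1) limits the lower bound to accuracies above $d^{-1/14}$, and we have not optimized this exponent. Finally, when the graph sequence is unknown in advance, the algorithm retains its dependence on $T$, $\mathcal B$, $d/k$ and the privacy parameters, but its dependence on $n$ does not match the lower bound.
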